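\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ex}{\mathbb E}

\title{\Large\bf Subinvariant Vectors and Approximated Censored\\
Markov Chains of $M/G/1$ Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Bu and Zhao introduced the renormalized approximated censored matrix
(RA-CM) for irreducible, positive recurrent Markov chains of $M/G/1$ type. It is
built from the first $N+1$ levels and a partial sum, of depth $M$, of the series
for the censored matrix. Their main theorem says that its stationary
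distribution converges to that of the censored chain as $M\to\infty$, and so is
asymptotically optimal in $\ell_1$.

We give a short proof of this theorem: every limit point extends to a
subinvariant vector of the original chain, and hence is a multiple of the
original stationary distribution. The argument applies to any renormalization
that only adds mass. For each fixed $N$, it shows that the optimal error is
attained exactly once $M$ is large. We also derive the accompanying error bounds,
in the operator norm for row vectors.

The same idea gives a short proof of convergence for the natural
last-block-column augmentation of these chains. The statement of Bu and Zhao for
arbitrary irreducible last-block-column augmentations needs an extra hypothesis.
We give a counterexample, and a necessary and sufficient condition.
\end{abstract}

\section{Introduction}

The stationary distribution $\pi$ of an infinite Markov chain is usually computed
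from a finite chain that stands in for it. Zhao and Liu~\cite{ZL} showed that no
augmentation of a given north-west corner has a smaller $\ell_1$ error than the
censored chain. The censored matrix, however, is given by an infinite series. For
chains of $M/G/1$ type, Bu and Zhao~\cite{BZ} stop this series at depth $M$ and
renormalize, which gives the RA-CM. Their main result, Theorem~5.3 of \cite{BZ}
together with its Corollary~5.3, is that the loss of optimality vanishes as
$M\to\infty$.

The proof in \cite{BZ} starts from the irreducibility and the stationary
distribution of the censored chain. It then proves that the approximating
matrices are irreducible, estimates their distance from the censored matrix, and
applies a perturbation theorem. The closest earlier result we know is
Proposition~2.4 of Infanger and Glynn~\cite{IG}, where excursions are cut off in
space and not in time. That proof also starts from the censored chain. It assumes
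irreducibility of the approximating matrices and quotes the continuity theorem of
Schweitzer~\cite{Sch}.

Our proof of convergence and optimality needs none of these steps. It goes
directly from the finite matrices to the original chain, using only that $\pi$ is
positive and unique. The two irreducibility statements and the stationary
distribution of the censored chain come out as consequences. For an irreducible,
positive recurrent chain of $M/G/1$ type, we obtain the following.

\begin{description}
\item[1.] The main theorem of \cite{BZ}, in a stronger form:
\begin{description}
\item[(a)] convergence for every renormalization that only adds mass, and exact
optimality for fixed $N$ and all large $M$ (Theorem~\ref{thm:main});
\item[(b)] its error bounds, in the operator norm for row vectors, with a
right-hand side that tends to zero (Corollary~\ref{cor:bound}). Only here do we
use the classical perturbation identity, whose fundamental matrix appears in the
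statement to be proved.
\end{description}
\item[2.] The other convergence result of \cite{BZ}, its Theorem~6.1 on
last-block-column augmentations (LBCA):
\begin{description}
\item[(c)] a short proof for the natural-LBCA, which is the case that \cite{BZ}
applies (Theorem~\ref{thm:lbca}(a));
\item[(d)] a correction for arbitrary irreducible LBCAs. All of them converge if
and only if every state can reach level $0$ without going above its own level
(Theorem~\ref{thm:lbca}(b),(c)). This condition can fail
(Section~\ref{sec:example}).
\end{description}
\end{description}

Section~\ref{sec:cens} sets up the notation and proves the one lemma we need.
Section~\ref{sec:racm} contains the proof of the main theorem.
Sections~\ref{sec:lbca} and~\ref{sec:example} deal with LBCAs, and the main proof
does not depend on them. Section~\ref{sec:final} concludes.

\section{Censored Markov chains}\label{sec:cens}

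The state space $S$ is the union of the levels $L_i=\{(i,1),\dots,(i,r)\}$,
$i\ge0$. The transition matrix has $r\times r$ blocks:
\[
P=\begin{pmatrix}
B_0&B_1&B_2&B_3&\cdots\\
A_{-1}&A_0&A_1&A_2&\cdots\\
&A_{-1}&A_0&A_1&\cdots\\
&&\ddots&\ddots&\ddots
\end{pmatrix}.
\]
Throughout the paper, $P$ is irreducible and positive recurrent. It therefore has
a unique stationary distribution $\pi$, and $\pi>0$. Distributions are row
vectors, extended by zero to $S$ where necessary. Inequalities between vectors or
matrices are entrywise.

Fix $N\ge0$ and put $E=L_{\le N}=L_0\cup\dots\cup L_N$. With respect to $E$ and
$E^c$, write
\[
P=\begin{pmatrix}T&U\\ D&Q\end{pmatrix},\qquad
\hat Q^{(M)}=\sum_{m=0}^MQ^m,\qquad \hat Q=\sum_{m=0}^\infty Q^m .
\]
The approximated censored matrix and the censored matrix are
\[
P^{(N;M)}=T+U\hat Q^{(M)}D,\qquad P^{(N)}=T+U\hat QD ,
\]
so that $P^{(N;M)}\uparrow P^{(N)}$ as $M\to\infty$. Row $x$ of $P^{(N)}$ is the
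law of the state at the first return to $E$ from $x$. Hence $P^{(N)}$ is
stochastic, by recurrence. We define
\[
\pi^{(N)}(x)=\pi(x)/\pi(E),\qquad x\in E .
\]

\begin{remark}[Explicit expression]
Number the levels of $E^c$ from $0$. Then $Q_{i,j}=A_{j-i}$, with $A_k=0$ for
$k<-1$, and the only nonzero block of $D$ is $D_{0,N}=A_{-1}$. Thus $P^{(N;M)}$
and $P^{(N)}$ differ from $T$ only in the last block-column. By the definition of
a matrix power, for $m\ge1$,
\[
(Q^mD)_{i,N}=\sum_{\ell_1,\dots,\ell_{m-1}\ge0}
A_{\ell_1-\ell_0}\cdots A_{\ell_m-\ell_{m-1}}A_{-1},
\qquad \ell_0=i,\quad \ell_m=0 .
\]
With $k_u=\ell_u-\ell_{u-1}$, this is the path expansion of
\cite[Theorem~5.1]{BZ}. We shall not need the expansion.
\end{remark}

The next lemma is classical (see \cite{KSK}), and we include its proof.

\begin{lemma}[Subinvariant vectors]\label{lem:sub}
If $\lambda\in[0,\infty]^S$ satisfies $\lambda P\le\lambda$, then $\lambda=c\pi$
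for some $c\in[0,\infty]$.
\end{lemma}

\begin{proof}
For $0<a<\infty$, the vector $\eta=\min(\lambda,a\pi)$ satisfies $\eta P\le\eta$.
Both sides have the same finite mass, so $\eta P=\eta$, and $\eta$ is a multiple
of $\pi$. Thus $\min(\lambda(x)/\pi(x),a)$ does not depend on $x$. Let
$a\to\infty$.
\end{proof}

\section{Approximated censored matrices for Markov chains of $M/G/1$ type}
\label{sec:racm}

\subsection{Convergence and optimality}

\begin{definition}
A \emph{completion of depth $M$} is a stochastic matrix $W$ on $E$ such that
$W\ge P^{(N;M)}$.
\end{definition}

The RA-CM of \cite{BZ} scales up each row of $U\hat Q^{(M)}D$ so that the
corresponding row of $P^{(N;M)}$ sums to one. If the row is zero, the missing mass
is spread evenly over $L_N$. No entry decreases, so the RA-CM is a completion of
depth $M$. The censored matrix is a completion of every depth.

\begin{theorem}[Convergence and exact optimality]\label{thm:main}
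Let $P$ be irreducible and positive recurrent, and fix $N\ge0$. For each $M$, let
$W_M$ be any completion of depth $M$, for example the RA-CM, and let $\mu_M$ be
any stationary distribution of $W_M$.
\begin{enumerate}
\item[\rm(a)] $\|\mu_M-\pi^{(N)}\|_1\to0$ as $M\to\infty$.
\item[\rm(b)] For all large $M$, the matrix $W_M$ is irreducible and
\[
\|\mu_M-\pi\|_1=\|\pi^{(N)}-\pi\|_1=2\pi(E^c).
\]
No probability distribution on $E$ is closer to $\pi$.
\item[\rm(c)] $P^{(N)}$ is irreducible, with stationary distribution $\pi^{(N)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $E$ is finite, it suffices to show that every limit point $\nu$ of
$(\mu_M)$ equals $\pi^{(N)}$. Passing to the limit in
$\mu_M=\mu_MW_M\ge\mu_MP^{(N;M)}$ gives $\nu\ge\nu P^{(N)}$. Extend $\nu$ to $S$
by $\lambda=(\nu,\ \nu U\hat Q)$. Since $I+\hat QQ=\hat Q$,
\[
\lambda P=\bigl(\nu T+\nu U\hat QD,\ \ \nu U+\nu U\hat QQ\bigr)
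=\bigl(\nu P^{(N)},\ \nu U\hat Q\bigr)\le\lambda .
\]
By Lemma~\ref{lem:sub}, $\nu$ is proportional to $\pi$ on $E$. Hence
$\nu=\pi^{(N)}$.

(b) Every closed class of $W_M$ carries a stationary distribution. If infinitely
many $W_M$ were reducible, we could therefore choose infinitely many $\mu_M$ with
a zero entry. This contradicts (a), because $\pi^{(N)}>0$ on $E$. Next, for every
distribution $\mu$ on $E$,
\begin{equation}\label{eq:l1}
\|\mu-\pi\|_1=2\sum_{x\in S}\bigl(\pi(x)-\mu(x)\bigr)^+
=2\pi(E^c)+2\sum_{x\in E}\bigl(\pi(x)-\mu(x)\bigr)^+ .
\end{equation}
We have $\pi^{(N)}>\pi$ on $E$. So the last sum vanishes for $\mu=\pi^{(N)}$ and,
by (a), for $\mu=\mu_M$ with $M$ large.

(c) Apply (a) and (b) with $W_M=P^{(N)}$ for all $M$.
\end{proof}

Since $\pi(L_{\le N}^c)\to0$ as $N\to\infty$, part (b) shows that the error
$\|\mu_M-\pi\|_1$ can be made smaller than any $\varepsilon>0$ by choosing first
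$N$ and then $M$. This includes Corollary~5.3 of \cite{BZ}.

\subsection{Error bounds}

For a matrix $H$ on $E$, let $\|H\|=\max_x\sum_y|H(x,y)|$. This is the
$\ell_1\to\ell_1$ norm of $H$ acting on row vectors, and also its
$\ell_\infty\to\ell_\infty$ norm acting on column vectors. Put
\[
d_M=\one-P^{(N;M)}\one,\qquad r^{(M)}=\hat Q^{(M)}D\one,\qquad
\delta_M=\max_{x\in E}d_M(x),\qquad
\rho_M=\sup_{x\notin E}\bigl(1-r^{(M)}(x)\bigr).
\]
Here $r^{(M)}(x)$ is the probability of entering $E$ from $x$ within $M+1$ steps.
In the notation of \cite{BZ}, $d_M(i,\alpha)=c_{i,\alpha}-c^{(M)}_{i,\alpha}$.

\begin{corollary}[Error bounds]\label{cor:bound}
In the setting of Theorem~\ref{thm:main}, let $\Delta=W_M-P^{(N)}$. The inverse
$Z_N=(I-P^{(N)}+\one\pi^{(N)})^{-1}$ exists, and for every $M$,
\begin{equation}\label{eq:bound}
\|\mu_M-\pi^{(N)}\|_1\le\|\Delta\|\,\|Z_N\|,\qquad
\|\Delta\|\le2\delta_M\le\delta_M+\rho_M .
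\end{equation}
Moreover, $\delta_M\downarrow0$.
\end{corollary}

\begin{proof}
Let $H=I-P^{(N)}+\one\pi^{(N)}$. If $vH=0$, then $v\one=vH\one=0$, so
$v=vP^{(N)}$. Theorem~\ref{thm:main}(c) now gives $v=0$, and $H$ is invertible.
The first inequality follows from
\[
(\mu_M-\pi^{(N)})H=\mu_M-\mu_MP^{(N)}=\mu_M\Delta .
\]
The matrices $W_M-P^{(N;M)}$ and $P^{(N)}-P^{(N;M)}$ are both nonnegative with row
sums $d_M$. Hence $\|\Delta\|\le2\delta_M$ and $\delta_M\downarrow0$. Finally,
$\one-T\one=U\one$ gives $d_M=U(\one-r^{(M)})$, so $\delta_M\le\rho_M$.
\end{proof}

For the RA-CM, $\Delta$ vanishes outside the last block-column, and
\eqref{eq:bound} gives the first two inequalities of \cite[Theorem~5.3]{BZ}. For
a matrix of order $n=(N+1)r$, each of the largest absolute row sum and the largest
absolute column sum is at most $n$ times the other. This gives the two remaining
inequalities of that theorem,
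\[
\|\Delta\|_{1\to1}\le n\|\Delta\|_{\infty\to\infty},\qquad
\|\mu_M-\pi^{(N)}\|_1\le n\,\|Z_N\|_{1\to1}\,(\delta_M+\rho_M),
\]
whether $\|\cdot\|_{1\to1}$ refers to row vectors or to column vectors.

\begin{remark}
In fact $\rho_M=1$ for every $M$, because the chain descends by at most one level
per step. So $\delta_M+\rho_M$ does not tend to zero, and $2\delta_M$ is the bound
to use in a stopping rule.
\end{remark}

\begin{remark}[The norm in the first inequality]
In the first inequality of \cite[Theorem~5.3]{BZ} we have read
$\|\cdot\|_{1\to1}$ as the norm for row vectors. With column sums that inequality
would be false. Take $N=M=0$, $A_{-1}=\frac23I$, $A_1=\frac13I$,
\[
B_0=\begin{pmatrix}0&1/4\\1/2&1/2\end{pmatrix},\qquad
B_1=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad
B_2=\begin{pmatrix}0&1/4\\0&0\end{pmatrix},
\]
and all other blocks zero. Every entry of $P^{(0)}$ is $\frac12$, so $Z_0=I$. The
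RA-CM has rows $(\frac34,\frac14)$ and $(\frac12,\frac12)$, and stationary
distribution $(\frac23,\frac13)$. The error is $\frac13$, while both absolute
column sums of $\Delta$ are $\frac14$.
\end{remark}

We end this section with the origins of the ingredients. Identifying a limit point
through a subinvariance inequality is standard when the truncation set grows; see
Seneta~\cite{Sen} and the proof of Theorem~1 in Infanger, Glynn and
Liu~\cite{IGL}. The vector $(\nu,\nu U\hat Q)$ is the usual way of recovering an
invariant vector from a censored chain~\cite{KSK}. The proof above combines these
two devices on a fixed finite set. The optimality of $\pi^{(N)}$ is due to
\cite{ZL}, and Kuntz \textit{et al.}~\cite[Section~3]{KTSB} explain it by the
domination used in \eqref{eq:l1}. The identity in the proof of
Corollary~\ref{cor:bound} is due to Schweitzer~\cite{Sch}, and it is applied in a
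similar way in \cite[Section~4]{IG}.

\section{Last-block-column augmentations}\label{sec:lbca}

Now let $N\ge1$ vary. An LBCA is a stochastic matrix $P_N\ge T$ on $L_{\le N}$
that agrees with $T$ outside the last block-column. Its chain moves according to
$P$, except that a jump above level $N$, which we call an \emph{overflow}, is
redirected into $L_N$. The natural-LBCA redirects a jump to $(j,\beta)$, $j>N$, to
the state $(N,\beta)$. Consider the following condition, which holds, for example,
when $A_{-1}$ has no zero row.
\begin{description}
\item[(D)] For every $N\ge1$, every state of $L_N$ can reach $L_0$ under $P$
without leaving $L_{\le N}$.
\end{description}

\begin{theorem}[Convergence of LBCAs]\label{thm:lbca}
Let $P$ be an irreducible, positive recurrent matrix of $M/G/1$ type. For each
$N$, let $P_N$ be an LBCA and let $\mu_N$ be any stationary distribution of $P_N$.
\begin{enumerate}
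\item[\rm(a)] If $P_N$ is the natural-LBCA, then $\|\mu_N-\pi\|_1\to0$.
\item[\rm(b)] If {\rm(D)} holds, then $\|\mu_N-\pi\|_1\to0$ for every choice of
the $P_N$.
\item[\rm(c)] If {\rm(D)} fails, there are irreducible LBCAs with
$\|\mu_N-\pi\|_1\to2$.
\end{enumerate}
\end{theorem}

We use Kac's formula~\cite{Kac}: if a chain with stationary distribution $\mu$
reaches a set $A$ almost surely from every state, and
$\tau_A=\min\{t\ge1:X_t\in A\}$, then $\sum_{x\in A}\mu(x)\Ex_x\tau_A=1$.

\begin{proof}
Let $\lambda$ be the pointwise limit of a subsequence of $(\mu_N)$. Since
$P_N\ge T$, Fatou's lemma gives $\lambda P\le\lambda$. By Lemma~\ref{lem:sub},
$\lambda=c\pi$ with $c\le1$. By the first equality in \eqref{eq:l1} and dominated
convergence, $\|\mu_N-\pi\|_1\to2(1-c)$ along the subsequence. Every subsequence
has a pointwise convergent subsequence, so it remains to determine $c$.

Write $\tau=\tau_{L_0}$, and let $\Ex^N$ denote expectation under $P_N$. For (a)
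and (b) we show that, for large $N$, $\tau$ is almost surely finite under $P_N$
from every state, and that
\begin{equation}\label{eq:ret}
\limsup_{N\to\infty}\Ex^N_x\tau\le\Ex_x\tau,\qquad x\in L_0 .
\end{equation}
This suffices, since Kac's formula for $P_N$ and for $P$ then gives, along the
subsequence,
\[
1=\lim\sum_{x\in L_0}\mu_N(x)\,\Ex^N_x\tau
\le c\sum_{x\in L_0}\pi(x)\,\Ex_x\tau=c .
\]

(a) Start both chains in the same state, and drive them by the same level
increments and the same phases, capping one of them at level $N$. This can be done
until the capped chain returns to $L_0$, because the transition blocks are the
same at all positive levels. The capped chain is never the higher one, so it
returns no later. This proves both claims.

(b) Let $t_k=\max_{x\in L_0\cup L_1}\Pb_x(\tau>k)$. Positive recurrence gives
$K=\sum_{k\ge0}t_k<\infty$. As $t_k$ is nonincreasing, $kt_k\to0$.

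Under $P$, a descent from $L_N$ to $L_0$ has $N$ stages. Stage $k$, for
$0\le k<N$, runs from the first visit to level $N-k$ to the first visit to level
$N-k-1$. Given the past, its length is distributed as $\tau$ started from a state
of $L_1$. Hence the descent has mean length at most $KN$. Also, stage $k$ can go
above level $N$ only if it lasts more than $k$ steps, which has conditional
probability at most $t_k$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}t_k\le\frac12$,
and let $N\ge k_0$. By (D) at level $k_0$, shifted upwards, the first $k_0$ stages
stay in $L_{\le N}$ with probability at least some $q>0$ that depends on neither
$N$ nor the initial phase. So the whole descent stays in $L_{\le N}$ with
probability at least $q/2$.

Now cut the path of $P_N$ up to time $\tau$ at its overflows. The first piece,
started at $x$, has mean length at most $\Ex_x\tau$. If $x\in L_0$, it ends in an
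overflow with probability at most $\Pb_x(\tau>N)\le t_N$. Each later piece starts
in $L_N$. Given the past, it has mean length at most $KN$, and it is the last
piece with probability at least $q/2$. Thus $\tau$ is almost surely finite, and
\[
\Ex^N_x\tau\le\Ex_x\tau+\frac{2KNt_N}{q},\qquad x\in L_0 ,
\]
which gives \eqref{eq:ret}.

(c) Suppose that (D) fails at the state $(N_0,\gamma)$. Then it fails at
$y=(N,\gamma)$ for every $N\ge N_0$, as one sees by shifting down the first $N_0$
stages of a descent. Let $V$ be the LBCA that sends every overflow to $y$. Under
$V$ every state leads to $y$, because $P$ is irreducible. But $y$ does not lead to
$L_0$, since such a path would contain no overflow after its last visit to $y$.
So every stationary distribution of $V$ vanishes on $L_0$.

For $0<\varepsilon<1$, the matrix $(1-\varepsilon)V+\varepsilon P^{(N)}$ is an
LBCA, and it is irreducible by Theorem~\ref{thm:main}(c). As $\varepsilon\to0$,
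all limit points of its stationary distribution are stationary for $V$. We can
therefore choose $\varepsilon=\varepsilon_N$ so that $\mu_N(L_0)\le1/N$, and then
$c=0$. For $N<N_0$, take $P_N=P^{(N)}$.
\end{proof}

\begin{remark}
Regenerative conditions for the convergence of augmentations go back to
Heyman~\cite{Hey}. Rates of convergence for finite-level chains of $M/G/1$ type
are studied by Masuyama, Katsumata and Kimura~\cite{MKK}. We claim no priority for
the statement of part (a). For $r=1$, condition (D) always holds, and (b) is a
case of a theorem of Gibson and Seneta~\cite{GS}. The idea in (c), of trapping the
chain in a top state that cannot descend, appears in an example presented by
Masuyama~\cite[Section~2.3]{Mas}. There the chain is level-dependent and the
augmentation is reducible.
\end{remark}

\section{An example}\label{sec:example}

We give an explicit chain for which Theorem~6.1 of \cite{BZ}, stated there for all
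irreducible LBCAs, fails. Let
\[
A_{-1}=\begin{pmatrix}0&0\\0&2/3\end{pmatrix},\qquad
A_0=\begin{pmatrix}0&0\\1/3&0\end{pmatrix},\qquad
A_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},
\]
let $B_0=A_{-1}+A_0$ and $B_1=A_1$, and let all other blocks be zero. The chain is
irreducible, and substitution shows that its stationary distribution is
$(\pi(i,1),\pi(i,2))=2^{-i-3}(1,3)$. Condition (D) fails, because phase $1$ always
moves up.

Only the state $(N,1)$ can overflow. Send it to $(N,2)$ with probability $4^{-N}$,
and back to $(N,1)$ otherwise. This LBCA is irreducible. Its balance equations are
solved by the restriction of $\pi$ to $L_{\le N}$, with the entry at $(N,1)$
multiplied by $4^N$. That entry is then $2^{N-3}$, while the others sum to less
than one. Hence $\mu_N(N,1)\to1$ and $\|\mu_N-\pi\|_1\to2$.

\section{Concluding words}\label{sec:final}

Both convergence theorems come down to Lemma~\ref{lem:sub}. For the RA-CM the
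state space is fixed and finite, so no mass can escape and the lemma settles the
question. For an LBCA mass can escape, and the return time to level $0$ controls
whether it does.

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bound} do not use the
block structure. They are valid for any irreducible, positive recurrent chain and
any nonempty finite proper subset $E$ of its state space. In particular they cover
such chains of $GI/M/1$ and $GI/G/1$ type, although they say nothing about the
cost of computing a completion in those cases.

\begin{thebibliography}{99}

\bibitem{BZ} Q. Bu and Y.Q. Zhao, GTH algorithm, censored Markov chains, and
$RG$-factorization in block-form, arXiv:2604.14347, 2026.

\bibitem{GS} D. Gibson and E. Seneta, Augmented truncations of infinite stochastic
matrices, \textit{J. Appl. Probab.} 24 (1987), 600--608.

\bibitem{Hey} D.P. Heyman, Approximating the stationary distribution of an
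infinite stochastic matrix, \textit{J. Appl. Probab.} 28 (1991), 96--103.

\bibitem{IG} A. Infanger and P.W. Glynn, A new truncation algorithm for Markov
chain equilibrium distributions with computable error bounds, arXiv:2208.14406,
2022.

\bibitem{IGL} A. Infanger, P.W. Glynn and Y. Liu, On convergence of general
truncation-augmentation schemes for approximating stationary distributions of
Markov chains, arXiv:2203.15167, 2022.

\bibitem{Kac} M. Kac, On the notion of recurrence in discrete stochastic
processes, \textit{Bull. Amer. Math. Soc.} 53 (1947), 1002--1010.

\bibitem{KSK} J.G. Kemeny, J.L. Snell and A.W. Knapp, \textit{Denumerable Markov
Chains}, 2nd ed., Springer, 1976.

\bibitem{KTSB} J. Kuntz, P. Thomas, G.-B. Stan and M. Barahona, Stationary
distributions of continuous-time Markov chains: a review of theory and
truncation-based approximations, \textit{SIAM Rev.} 63 (2021), 3--64;
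arXiv:1909.05794.

\bibitem{Mas} H. Masuyama, A sequential update algorithm for computing the
stationary distribution vector in upper block-Hessenberg Markov chains,
\textit{Queueing Systems} (2019); arXiv:1901.02972.

\bibitem{MKK} H. Masuyama, Y. Katsumata and T. Kimura, A subgeometric convergence
formula for finite-level M/G/1-type Markov chains: via a
block-decomposition-friendly solution for the Poisson equation of deviation
matrix, arXiv:1809.03179, 2018.

\bibitem{Sch} P.J. Schweitzer, Perturbation theory and finite Markov chains,
\textit{J. Appl. Probab.} 5 (1968), 401--413.

\bibitem{Sen} E. Seneta, Computing the stationary distribution for infinite Markov
chains, \textit{Linear Algebra Appl.} 34 (1980), 259--267.

\bibitem{ZL} Y.Q. Zhao and D. Liu, The censored Markov chain and the best
augmentation, \textit{J. Appl. Probab.} 33 (1996), 623--629.

\end{thebibliography}
\end{document}
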